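# Short proofs for Markov connected component fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Møller and Waagepetersen showed that a positive density for images with finitely many pixels and colours is both a Markov random field and a Markov connected component field, for the same neighbour relation, exactly when it is a product over the cliques of constant colour. A short self-contained proof is given. The log density is split into one set function for each colour, a comparison of four images isolates each of these functions, and one Möbius inversion completes the argument. With three or more colours it follows that the component functions themselves factorize. Their existence theorem for infinite lattices, which assumes a relation of finite range and component functions that are asymptotically products over cliques, is also given a short proof.

**Key words:** Gibbs measures; Infinite lattice processes; Markov connected component fields; Markov random fields; Möbius inversion; Quasilocality.

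**AMS Subject classification:** Primary 60G60. Secondary 60K35.

## 1. Introduction

In this paper we give a short proof of the theorem of Møller & Waagepetersen (1998) which describes the positive densities shared by two classes of image models. For a Markov random field (MRF) the density has a factor for each clique of pixels. For a Markov connected component field (MCCF) it has a factor for each maximal connected region of one colour. The theorem says that a positive density on a finite lattice belongs to both classes if and only if it can be written with factors for the cliques of constant colour alone. We refer to their paper as MW, and all numbering and comparisons relate to its preprint version.

MCCF's are lattice relatives of the point processes of Baddeley & Møller (1989), and Van Lieshout & Stoica (2010) study what happens to MRF's and MCCF's when colours are merged. The only earlier proof of the characterization known to us is that in Appendix B of MW. It starts from the Hammersley-Clifford potentials, normalized at a reference colour. An induction over cliques shows that each potential takes a single value on the nonconstant colourings which avoid that colour. A second recursion constructs the factors for the reference colour, and a lemma relating different systems of potentials is used to check the result.

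The proof below takes the colours one at a time. To study a colour $l$ we recolour two non-neighbouring pixels from $l$ to two *different* colours. Only the set of pixels of colour $l$ is affected by both changes, so the Markov property becomes a statement about that colour alone. This observation replaces both recursions and the lemma, and the Hammersley-Clifford theorem is not invoked. The concluding Möbius inversion is the classical device of Grimmett (1973); see Clifford (1990) for its history. That the binary case is easy was already noted in Section 2.2 of MW.

The other long proof in MW is that of their Theorem 4, on existence of MCCF's on infinite lattices when the component functions are asymptotically products over cliques. There the limiting conditional probabilities are computed by an analysis of infinite components, quasilocality is proved separately, and existence theorems of Preston (1976) are applied. We obtain convergence and quasilocality together from one inequality for finite windows. The idea of replacing the weights of large components by products over cliques comes from the proof of Lemma 2 in MW. The final compactness and averaging arguments are standard, see Georgii (1988, Chapters 4 and 5), and are written out in full.

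Section 2 contains the definitions and the characterization, and Section 3 treats infinite lattices. A counterexample is given in Appendix A, and the two theorems are proved in Appendices B and C. The two proofs are independent of each other and use no result from MW.

## 2. Markov connected component fields and their relation to Markov random fields

In this section the set $I$ of pixels and the set $V$ of colours are finite and nonempty. We fix the notation and then state the characterization and a consequence of its proof.

### 2.1 Definitions

Let $S=V^I$, and let $\sim$ be a symmetric and reflexive relation on $I$. Write $\mathcal K$ for the class of nonempty connected subsets of $I$. Write $\mathcal C\subseteq\mathcal K$ for the class of cliques, i.e. the nonempty sets in which any two pixels are related.

The *components* of a set are its maximal connected subsets. The components of an image $x\in S$ are those of its colour classes $x^{-1}(l)=\{i: x_i=l\}$, $l\in V$, and they form a partition $\mathcal K(x)$ of $I$. The partition $\mathcal K(x_W)$ of $W\subseteq I$ is defined in the same way from the restriction $x_W$. If $x$ is constant on $K$, its value there is denoted by $l(x_K)$.

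A density $p$ on $S$ is a MCCF if
$$
p(x)\propto\prod_{K\in\mathcal K(x)}\Psi_K(l(x_K)) \tag{1}
$$
for some nonnegative function $\Psi$ on $\mathcal K\times V$.

A positive density $p$ is a MRF if the conditional distribution at each pixel, given all other pixels, depends only on the neighbouring pixels. For $i\not\sim j$, let $x^{ab}$ be the image obtained from $x$ by giving $i$ the colour $a$ and $j$ the colour $b$. The conditional distribution at $i$ determines, and is determined by, the ratios $p(x^{ab})/p(x^{a'b})$, and the Markov property says that these do not depend on $b$. Thus $p$ is a MRF if and only if
$$
\log p(x^{a'b'})-\log p(x^{a'b})-\log p(x^{ab'})+\log p(x^{ab})=0 \tag{2}
$$
for all $i\not\sim j$, $x\in S$ and $a,a',b,b'\in V$. In particular any density which is a product of positive functions of the $x_C$, $C\in\mathcal C$, is a MRF, since no clique contains both $i$ and $j$.

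### 2.2 Comparison with MRF's

The following is Theorem 1 of MW.

**Theorem 1** A density $p>0$ on $S$ is both a MRF and a MCCF with respect to $\sim$ if and only if there is a positive function $\psi$ on $\mathcal C\times V$ such that
$$
p(x)\propto\prod_{K\in\mathcal K(x)}\ \prod_{C\in\mathcal C:\,C\subseteq K}\psi_C(l(x_K)),\qquad x\in S. \tag{3}
$$

**Proof:** This is given in Appendix B. □

Different functions $\Psi$ may define the same density, so Theorem 1 does not say that a given $\Psi$ factorizes. With three or more colours the proof yields this as well.

**Corollary** Let $|V|\ge3$, and let $p>0$ be given by (1). Then $p$ is a MRF if and only if, for all $K\in\mathcal K$ and $l\in V$,
$$
\Psi_K(l)=\prod_{C\in\mathcal C:\,C\subseteq K}\psi_C(l),
\qquad\text{where}\qquad
\psi_C(l)=\prod_{\emptyset\ne A\subseteq C}\Psi_A(l)^{(-1)^{|C\setminus A|}}. \tag{4}
$$

The corollary is proved at the end of Appendix B. It is false for two colours, see Example A1 in Appendix A.

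## 3. MCCF's on infinite lattices

In this section $V$ is still finite, while $I$ is countably infinite and connected. The relation $\sim$ has finite range, i.e. each pixel has finitely many neighbours. We give $S=V^I$ the product topology, in which it is compact and metrizable.

Let $\mathcal G$ be the class of finite nonempty subsets of $I$, and let $\Lambda_n\in\mathcal K\cap\mathcal G$ increase to $I$. We write $\bar A$ for the set consisting of $A$ and its neighbours, and $K\uparrow A$ if $K\cap A\neq\emptyset$. A statement holds for *all large* $W$ if it holds for all $W\in\mathcal G$ containing some fixed finite set. Limits as $W\to I$ are understood in the same sense.

### 3.1 Specifications

Let $\Psi$ be a nonnegative function on $(\mathcal K\cap\mathcal G)\times V$. We assume that there is a positive function $\phi$ on $\mathcal C\times V$ such that the ratios
$$
r_K(l)=\Psi_K(l)\Big/\prod_{C\in\mathcal C:\,C\subseteq K}\phi_C(l)
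$$
satisfy, for each $\Lambda\in\mathcal G$,
$$
\epsilon_m=\sup\big\{|r_K(l)-1| : l\in V,\ K\in\mathcal K\cap\mathcal G,\ K\uparrow\bar\Lambda,\ |K|>m\big\}\to0
\quad\text{as } m\to\infty. \tag{5}
$$
Condition (15) of MW requires instead that $r_K(l)$ be near one when $K\uparrow\bar\Lambda$ and $\bar K\not\subseteq\Lambda_n$, with $n$ large. The two conditions are equivalent. Indeed, a set with more than $|\Lambda_n|$ pixels is not contained in $\Lambda_n$, and only finitely many connected sets with at most $m$ pixels meet $\bar\Lambda$.

For a given $\Lambda\in\mathcal G$, let $[x]$ be the finite set of images which agree with $x$ outside $\Lambda$. The *normalization* of a function $h\ge0$ on $S$ is
$$
h^*(x)=h(x)\Big/\sum_{y\in[x]}h(y),
$$
with $0/0=0$. For a finite window $W\supseteq\bar\Lambda$ put
$$
q_{\Lambda,W}(x)=\prod_{K\in\mathcal K(x_W):\,K\uparrow\bar\Lambda}\Psi_K(l(x_K)),
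\qquad p_{\Lambda,W}=q_{\Lambda,W}^*, \tag{6}
$$
and let $R_{\Lambda,W}$ be the set of $x$ for which $q_{\Lambda,W}$ is not identically zero on $[x]$.

### 3.2 Results and discussion

Lemma 1 and Theorem 2 below are proved in Appendix C.

**Lemma 1** Assume (5) and let $\Lambda\in\mathcal G$. Then $R_{\Lambda,W}$ is the same set $R_\Lambda$ for all large $W$, and as $W\to I$ the functions $p_{\Lambda,W}$ converge uniformly on $S$ to a continuous function $p_\Lambda$. □

Taking $W=\Lambda_n$ shows that $R_\Lambda$ is the set so denoted in MW, and that $p_\Lambda(x)$, $x\in R_\Lambda$, is the limit $p_\Lambda(x_\Lambda\mid x_{\Lambda^c})$ in their equation (14). The next result is therefore their Theorem 4.

**Theorem 2** Assume (5). There is a random field $X$ with values in $S$ such that, for every $\Lambda\in\mathcal G$,
$$
P(X\in R_\Lambda)=1, \tag{7}
$$
and a version of the conditional distribution of $X_\Lambda$ given $X_{\Lambda^c}$ is
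$$
P(X_\Lambda=x_\Lambda\mid X_{\Lambda^c}=x_{\Lambda^c})=p_\Lambda(x),\qquad x\in R_\Lambda. \tag{8}
$$
If $I=\mathbf Z^d$ and both $\sim$ and $\Psi$ are translation invariant, then $X$ can be chosen stationary. □

Invariance of $\sim$ is implicit in the hypothesis $\Psi_{K+t}=\Psi_K$ of MW, which presupposes that translates of connected sets are connected. As in MW, $\Psi$ may have zeros and $\phi$ need not be translation invariant. Their explicit formula (16) for $p_\Lambda$ is not needed for the theorem, and we do not derive it.

## Appendix A: Example A1

**Example A1** *The corollary fails for two colours*: Let $I=\{1,2,3,4\}$ be the cycle $1\sim2\sim3\sim4\sim1$, with $1\not\sim3$ and $2\not\sim4$, and let $V=\{0,1\}$. Put $\Psi_{\{1,2\}}(1)=2$ and $\Psi_{\{3,4\}}(0)=1/2$, and let all other values of $\Psi$ be one. Each of the two exceptional factors occurs in (1) exactly when $x=(1,1,0,0)$. Hence $p$ is uniform, and so it is a MRF. A factorization of $\Psi$ over cliques would give
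$$
\Psi_{\{1,2,3\}}(1)\,\Psi_{\{2\}}(1)=\Psi_{\{1,2\}}(1)\,\Psi_{\{2,3\}}(1),
$$
but the two sides are $1$ and $2$. □

## Appendix B: Proof of Theorem 1

**Proof of Theorem 1:** A clique lies in a component of $x$ if and only if $x$ is constant on it. So (3) is equivalent to
$$
\log p(x)=\text{const}+\sum_{l\in V}\ \sum_{C\in\mathcal C:\,C\subseteq x^{-1}(l)}\log\psi_C(l). \tag{B1}
$$
Such a density is a MCCF by (3), and it is a MRF because (B1) is a sum of functions of the $x_C$, $C\in\mathcal C$.

Conversely, let $p>0$ satisfy (1) and (2). If $|V|=1$ we take $\psi\equiv1$, so assume $|V|\ge2$. Every $\Psi_K(l)$ is then positive, since it occurs in (1) for an image with colour $l$ on $K$ and another colour elsewhere. For $A\subseteq I$ let $F_l(A)$ be the sum of $\log\Psi_K(l)$ over the components $K$ of $A$. Then
$$
\log p(x)=\text{const}+\sum_{l\in V}F_l(x^{-1}(l)). \tag{B2}
$$
In the binary case $V=\{0,1\}$ we replace $F_1(A)$ by $F_1(A)+F_0(I\setminus A)$ and $F_0$ by zero, which preserves (B2).

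We claim that for $l\in V$, $i\not\sim j$ and $A\subseteq I\setminus\{i,j\}$,
$$
F_l(A\cup\{i,j\})-F_l(A\cup\{i\})-F_l(A\cup\{j\})+F_l(A)=0. \tag{B3}
$$
If $|V|\ge3$, choose $a$ and $b$ so that $l,a,b$ are distinct. In the binary case only $l=1$ needs proof, and we take $a=b=0$. Let $x$ have colour $l$ on $A$ and colour $a$ elsewhere. By (2),
$$
\log p(x^{ll})-\log p(x^{lb})-\log p(x^{al})+\log p(x^{ab})=0 .
$$
Insert (B2), and consider the four terms belonging to a colour $c\neq l$. If $c\ne a$, switching pixel $i$ between $l$ and $a$ leaves the class of colour $c$ unchanged, so the terms cancel in pairs. If $c\neq b$, the same holds with pixel $j$. The remaining possibility $c=a=b$ occurs only in the binary case, where $F_c=0$. Only the terms of colour $l$ survive, and they give (B3).

Now define
$$
f_l(B)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}F_l(A),
\qquad\text{so that}\qquad
F_l(A)=\sum_{B\subseteq A}f_l(B) \tag{B4}
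$$
by Möbius inversion. If $B$ contains two pixels $i\not\sim j$, then $f_l(B)$ is the sum over $A\subseteq B\setminus\{i,j\}$ of $(-1)^{|B\setminus A|}$ times the left side of (B3). Hence $f_l(B)=0$ unless $B$ is empty or a clique. Substituting (B4) in (B2), and absorbing the $f_l(\emptyset)$ in the constant, we obtain (B1) with $\psi_C(l)=\exp f_l(C)$. □

**Proof of the Corollary:** Let $p$ be a MRF. Since $|V|\ge3$, the functions $F_l$ above were not modified, so $f_l(\emptyset)=F_l(\emptyset)=0$ and $F_l(K)=\log\Psi_K(l)$ for $K\in\mathcal K$. Nonempty subsets of cliques are connected, so the two identities in (B4) give (4). Conversely, (4) implies (3). □

## Appendix C: Proofs of Lemma 1 and Theorem 2

Let $\Lambda,W\in\mathcal G$ with $\bar\Lambda\subseteq W$. For a connected set $K\subseteq W$,
$$
K\in\mathcal K(x_W)\iff x\text{ is constant on }K\text{ and }x_i\ne l(x_K)\text{ for all }i\in(\bar K\setminus K)\cap W. \tag{C1}
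$$
If $K$ misses $\bar\Lambda$, then $\bar K$ misses $\Lambda$. Consequently,
$$
\text{the components of }x_W\text{ which miss }\bar\Lambda,\text{ and their colours, do not depend on }x_\Lambda. \tag{C2}
$$

**Proof of Lemma 1:** Let $U$ be the union of the components of $x_W$ which meet $\bar\Lambda$. It contains $\bar\Lambda$, and by (C2) it does not depend on $x_\Lambda$. Writing $\Psi_K=r_K\prod_{C\subseteq K}\phi_C$ in (6) produces one factor $\phi_C$ for each clique $C\subseteq U$ of constant colour. The cliques which miss $\Lambda$ contribute a positive factor not depending on $x_\Lambda$, and all cliques which meet $\Lambda$ lie in $\bar\Lambda\subseteq U$. Thus neither $p_{\Lambda,W}$ nor $R_{\Lambda,W}$ changes if $q_{\Lambda,W}$ is replaced by
$$
h_W(x)=\prod_{\substack{C\in\mathcal C:\ C\uparrow\Lambda,\\ x_C\text{ constant}}}\phi_C(l(x_C))
\prod_{\substack{K\in\mathcal K(x_W):\\ K\uparrow\bar\Lambda}}r_K(l(x_K)).
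$$

Take $m\ge1$ with $\epsilon_m<1$. Let $B_m\supseteq\bar\Lambda$ be the union of the sets $\bar K$ over the finitely many connected $K\uparrow\bar\Lambda$ with $|K|\le m$. For $W\supseteq B_m$, delete from $h_W$ the factors $r_K$ with $|K|>m$. By (C1), what remains is a function $g_m$ of $x_{B_m}$ alone, and it is the same for all such $W$. Components are disjoint, so at most $k=|\bar\Lambda|$ factors have been deleted, and
$$
(1-\epsilon_m)^k g_m\le h_W\le(1+\epsilon_m)^k g_m. \tag{C3}
$$
In particular $h_W$ and $g_m$ have the same zeros, so $R_{\Lambda,W}$ is the same set for all $W\supseteq B_m$.

With $\rho_m=(1+\epsilon_m)^k/(1-\epsilon_m)^k$, (C3) gives $\rho_m^{-1}g_m^*\le p_{\Lambda,W}\le\rho_m g_m^*$. Since $0\le g_m^*\le1$, we get in the supremum norm
$$
\|p_{\Lambda,W}-g_m^*\|\le\rho_m-1\qquad\text{for all finite }W\supseteq B_m .
$$
By (5), $\rho_m\to1$. Hence the $p_{\Lambda,W}$ are uniformly Cauchy as $W\to I$, and their limit $p_\Lambda$ is also the uniform limit of the $g_m^*$. Each $g_m^*$ depends on finitely many pixels, so $p_\Lambda$ is continuous. □

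**Proof of Theorem 2:** Fix a colour $0\in V$, and call $W\in\mathcal K\cap\mathcal G$ *admissible* if $\Psi_W(0)>0$. By (5), $\Lambda_n$ is admissible for all large $n$. On an admissible $W$ the constant image $0$ has positive weight, so (1) defines a MCCF on $W$. Extend this field by the colour $0$ outside $W$, and let $\mu_W$ be its distribution on $S$.

For $\Lambda\in\mathcal G$ and a continuous function $f$ on $S$ put
$$
T_Wf(x)=\sum_{y\in[x]}p_{\Lambda,W}(y)f(y),\qquad Tf(x)=\sum_{y\in[x]}p_\Lambda(y)f(y).
$$
By Lemma 1, $Tf$ is continuous and $T_Wf\to Tf$ uniformly. If $W\supseteq\bar\Lambda$ is admissible, then by (C2) the point masses of $\mu_W$ on each set $[x]$ are a constant multiple of $q_{\Lambda,W}$. Hence $\int f\,d\mu_W=\int T_Wf\,d\mu_W$, and so
$$
\Big|\int(f-Tf)\,d\mu_W\Big|\le\|T_Wf-Tf\|\to0 \tag{C4}
$$
as $W\to I$ through admissible sets.

In the general case put $\nu_n=\mu_{\Lambda_n}$ for large $n$. In the translation invariant case let $Q_n=[-n,n]^d\cap\mathbf Z^d$, choose an admissible $W_n\supseteq Q_{2n}$, and put
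$$
\nu_n=\frac1{|Q_n|}\sum_{t\in Q_n}\mu_{W_n+t}.
$$
Each window $W_n+t$ in this sum is admissible and contains $Q_n$. In both cases, therefore, (C4) gives $\int(f-Tf)\,d\nu_n\to0$. Since $S$ is compact and metrizable, a subsequence of $(\nu_n)$ converges weakly to a probability measure $\mu$. Then
$$
\int f\,d\mu=\int Tf\,d\mu \tag{C5}
$$
for all $\Lambda\in\mathcal G$ and all continuous $f$.

Let $X$ have distribution $\mu$. The function $T_W1$ is the indicator of $R_{\Lambda,W}$, so $T1$ is the indicator of $R_\Lambda$, and (C5) with $f=1$ is (7). Next let $z_\Lambda\in V^\Lambda$, and let $E\subseteq S$ be determined by finitely many pixels outside $\Lambda$. With $f$ the indicator of $\{x_\Lambda=z_\Lambda\}\cap E$, (C5) becomes
$$
P(X_\Lambda=z_\Lambda,\ X\in E)=\int_E p_\Lambda(z_\Lambda,x_{\Lambda^c})\,\mu(dx).
$$
These sets $E$ form an algebra which generates the $\sigma$-algebra of the pixels outside $\Lambda$, so (8) follows.

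Finally, in the translation invariant case $\mu_{W_n+t}$ is the translate of $\mu_{W_n}$ by $t$. Translating $\nu_n$ by a fixed $s\in\mathbf Z^d$ therefore changes $\int f\,d\nu_n$ by at most
$$
\|f\|\,\frac{|Q_n\,\triangle\,(Q_n+s)|}{|Q_n|},
$$
which tends to zero. Hence $\mu$ is translation invariant. □
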